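# How far can recycling go? The optimal number of model evaluations in Monte Carlo variational inference

Claude

*Autonomous unpublished manuscript*

# Abstract

Monte Carlo variational inference (MCVI) pays for a new gradient estimate at every iteration. Fujisawa proposed to recycle earlier iterations, so that the number of fresh samples shrinks with the learning rate. We determine how much recycling of any kind can save when the objective is non-convex.

One gradient estimate of accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ evaluations of the model, whereas general stochastic optimization needs $\varepsilon^{-3}$ to reach an $\varepsilon$-stationary point. We show that this barrier can be broken in variational inference, because the posterior has total mass one. Let $W$ be the mass needed to cover all variational distributions that are no worse than the initial one. For a general family with $d$ parameters, and without any smoothness of the model, a two-level method needs $\widetilde O(d\,\varepsilon^{-2}\min\{W^{1/3},\varepsilon^{-1}\})$ evaluations.

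For diagonal Gaussians in fixed dimension, with initial Kullback–Leibler divergence $K$, a three-level method needs $\widetilde O(\min\{\varepsilon^{-3},\,e^{K}+e^{K/6}\varepsilon^{-2}\})$ evaluations. Lower bounds for all randomized algorithms, valid for smooth models and exact derivatives, match the exponents in both results up to $O(1/d)$.

# Chapter 1. Introduction

This chapter poses the question in Section 1.1, states our answer in Section 1.2, and outlines the paper in Section 1.3.

## 1.1 Monte Carlo Variational Inference and Recycling

MCVI maximizes the evidence lower bound (ELBO) with gradients estimated from draws of the variational distribution [3]. When the likelihood is expensive, its cost is the number of times the model is evaluated.

Fujisawa [1], and subsequently Fujisawa and Sato [2], treated the iterations of the optimizer as the levels of a multi-level Monte Carlo estimator [4]. Their sample size decreases in proportion to the learning rate, so that most of the work is done near the start. They left general variational families as future work. Their proposal raises a basic question:

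> Measured in single gradient estimates, how much must a whole run of MCVI cost?

For general non-convex stochastic optimization the answer is of order $1/\varepsilon$, even with variance reduction [8, 9]. That theory ignores two features of variational inference. First, every iteration integrates the same function, the log joint density. Second, a variational distribution with a good ELBO must place its mass where the posterior does. An optimizer therefore cannot keep visiting new parts of the latent space indefinitely.

## 1.2 Contribution of This Paper

1. **Recycling without accumulation of error** (Proposition 3.1). We construct an estimator for general families, including discrete and non-reparameterizable ones. Its number of fresh evaluations per iteration is at most proportional to the step length. Its total number is at most proportional to $W$, however many iterations are run.

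2. **A cube-root law** (Theorems 3.1 and 3.3). A whole run costs about $\min\{W^{1/3},1/\varepsilon\}$ gradient estimates, and the exponent $1/3$ is optimal. For fixed initial divergence and regularity constants, the exponent of $1/\varepsilon$ is strictly below $3$, with nearly linear dependence on $d$ (Corollary 3.1).

3. **The complexity in terms of the divergence** (Theorems 3.2 and 3.3). For diagonal Gaussians in fixed dimension and $K=\kappa\log(1/\varepsilon)$, the optimal cost is $\varepsilon^{-\Phi(\kappa)}$, up to $O(1/d)$ in the exponent, where
$$
\Phi(\kappa)=\begin{cases}2+\kappa/6,&0<\kappa\le 12/5,\\ \kappa,&12/5\le\kappa\le3,\\ 3,&\kappa\ge3.\end{cases}
\tag{1.1}
$$

None of these results assumes convexity or gradient dominance.

## 1.3 Organization of This Paper

Chapter 2 fixes the problem and reviews earlier work. Chapter 3 derives the algorithms and states the results. Chapter 4 contains the proofs, and Chapter 5 discusses the limits of the results.

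# Chapter 2. Background and Related Work

Section 2.1 defines the objective and the cost. Section 2.2 identifies the earlier results and ideas that we build on, and Section 2.3 collects notation.

## 2.1 Background

Let $p(\mathbf x,\mathbf z)$ be a joint density with posterior $\pi(\mathbf z)=p(\mathbf z\mid\mathbf x)$. The latent space is standard Borel with a $\sigma$-finite reference measure. Let $q_\lambda$, $\lambda\in\mathbb R^d$, be positive densities that are continuously differentiable in $\lambda$. Put
$$
\ell_\lambda=\log q_\lambda-\log p(\mathbf x,\cdot),\qquad s_\lambda=\nabla_\lambda\log q_\lambda .
$$
The negative ELBO is
$$
F(\lambda)=\mathbb E_{q_\lambda}[\ell_\lambda]=\mathrm{KL}(q_\lambda\|\pi)-\log p(\mathbf x).
$$
Given an initial parameter $\lambda_0$, write
$$
K=\mathrm{KL}(q_{\lambda_0}\|\pi),\qquad S_c=\{\lambda:F(\lambda)\le F(\lambda_0)+c\},\qquad S=S_0 .
$$

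**Definition 2.1 (Solution and Cost).** An *$\varepsilon$-solution* is a point $\lambda\in S$ with $\|\nabla F(\lambda)\|\le\varepsilon$. The *cost* of an algorithm is the number of points $\mathbf z$ at which it evaluates $\log p(\mathbf x,\mathbf z)$. Operations involving only the variational family are not counted.

The condition $\lambda\in S$ excludes stationary points that are worse than the initialization. It is part of the problem in both our upper and our lower bounds.

## 2.2 Related Work

**Variance reduction and convergence.** Plain MCVI has an $O(\varepsilon^{-4})$ guarantee for smooth non-log-concave models [6]. Quasi-Monte Carlo sampling reduces the error of each batch [5].

The telescoping estimator of [1, 2] has the form of SARAH [7] without restarts. The analysis in [1] treats it as conditionally unbiased, which it is not. For example, with target $\mathcal N(0,1)$ and family $\mathcal N(\lambda,1)$, the error of the first batch persists forever. We take our question from [1] but use none of its theorems.

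With restarts, SPIDER attains $O(\varepsilon^{-3})$ [8], which is optimal for abstract mean-square smooth oracles [9]. Faster rates are known under strong convexity or gradient dominance [10, 11, 12]. Park, Jang and Chen [13] prove an evaluation lower bound for Gaussian variational inference in terms of the condition number of a log-concave target.

**Reuse of evaluations.** Importance weights have been used to share a batch among nearby iterates [14, 15]. We instead couple all iterates through one Poisson process, a standard device in information theory [16]. Our quantity $W$ is a smoothed Shtarkov sum [17], closely related to smooth max-information [18] and to coverability in reinforcement learning [19]. The exponential of a divergence also governs the sample size of importance sampling [20].

**Local search.** A coarse search followed by descent goes back to Vavasis [21]. Random sampling before descent, and lower bounds by hidden random paths, go back to Aldous [22]. See [23, 24] for stationary points in fixed dimension. In variational inference the objective cannot be evaluated exactly, and the price of an evaluation depends on its accuracy. The exponents $1/3$ and $1/6$ come from this trade-off and are, to our knowledge, new.

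**Table 2.1:** Dependence on $\varepsilon$ without convexity or gradient dominance. The regularity assumptions differ between rows.

| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [6] | Smooth model, location-scale family | $\varepsilon^{-4}$ | – |
| [8, 9] | Abstract stochastic oracle | $\varepsilon^{-3}$ | Matching |
| Theorems 3.1, 3.3 | General model and family | $\varepsilon^{-2}\min\{W^{1/3},\varepsilon^{-1}\}$ | Same exponent up to $O(1/d)$ |
| Theorems 3.2, 3.3 | Diagonal Gaussian, fixed $d$ | $\min\{\varepsilon^{-3},e^K+e^{K/6}\varepsilon^{-2}\}$ | Same exponent up to $O(1/d)$ |

## 2.3 Notation

We write $\bar\ell_\lambda=\ell_\lambda-F(\lambda)$, $a_+=\max\{a,0\}$ and $\mathrm{TV}(q,q')=\int(q'-q)_+$. The map $\mathrm{clip}_B$ projects onto $[-B,B]$. The letter $C$ denotes absolute constants. Throughout, $0<\varepsilon\le1/12$.

# Chapter 3. Variational Inference with Recycled Evaluations

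Section 3.1 explains the mechanism, Section 3.2 turns it into algorithms, and Section 3.3 states their guarantees and the lower bounds.

## 3.1 Key Idea

Let $\Pi$ be a unit-rate Poisson process of pairs $(\mathbf z,r)$ with $r>0$. For a sample size $n$, define
$$
\Pi(\lambda)=\{(\mathbf z,r)\in\Pi:\ r\le n\,q_\lambda(\mathbf z)\}.
$$
For each fixed $\lambda$, this set consists of a Poisson$(n)$ number of independent draws from $q_\lambda$. Different parameters share points wherever their densities overlap. If evaluations are stored, we pay only for the area under the union of the graphs.

The process can be generated on demand. To reveal $\Pi(\lambda)$, draw an independent Poisson process under the graph of $nq_\lambda$, and keep only its points outside the regions already revealed.

**Definition 3.1 (Covering Mass).** For a set $A$ of parameters and $\beta\ge0$, let
$$
W_\beta(A)=\inf\Big\{\int\nu:\ \nu\ge0,\ \ \sup_{\lambda\in A}\int(q_\lambda-\nu)_+\le\beta\Big\}.
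$$

This is non-increasing in $\beta$, and $W_0(A)=\int\sup_{\lambda\in A}q_\lambda$. Taking $\nu=e^t\pi$ gives
$$
\sup_{\lambda\in A}\mathbb P_{q_\lambda}\big(\log(q_\lambda/\pi)>t\big)\le\beta
\quad\Longrightarrow\quad W_\beta(A)\le e^t .
\tag{3.1}
$$

Suppressing $d$ and logarithms, we can read $F$ to accuracy $\delta$ throughout $S$ at cost $W\delta^{-2}$. Lowering $F$ by $\delta$ with gradients of accuracy $\varepsilon$ costs $\delta\varepsilon^{-3}$. Balancing these two levels produces the cube root.

## 3.2 Algorithm Derivation

**Assumption 3.1 (Regularity).** $F$ is continuously differentiable, and there are known constants $\tau\ge2$ and $R\ge1$ such that:

1. For $\lambda\in S_1$, $\mathbb E_{q_\lambda}[s_\lambda]=0$ and $\nabla F(\lambda)=\mathbb E_{q_\lambda}[\bar\ell_\lambda s_\lambda]$.
2. For $\lambda\in S_1$ and unit vectors $u$, $\mathbb E_{q_\lambda}e^{|\bar\ell_\lambda|/\tau}\le2$ and $\mathbb E_{q_\lambda}e^{|\langle u,s_\lambda\rangle|/\tau}\le2$.
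3. $\nabla F$ is $\tau$-Lipschitz along segments in $S_1$, and $F(\lambda_0)-\inf F\le\tau$.
4. $S_1$ lies within distance $R$ of $\lambda_0$.

The model need not even be continuous in $\mathbf z$. Put $\Gamma=\tau\log(\tau dR/\varepsilon)$. The notation $\widetilde O$ hides a factor $C\Gamma^C$.

All iterates lie on the grid $\mathcal G=\lambda_0+h\mathbb Z^d$, where
$$
\alpha=\frac{\varepsilon}{4\tau^2},\qquad h=\frac{\alpha\varepsilon}{16\tau^2\sqrt d}.
$$
Two grid points are *neighbors* if they are at distance $h$. Each accuracy level $\delta\in[\varepsilon/4,1]$ in use has its own Poisson process, with parameters
$$
\beta=\beta_\delta=\frac{\delta}{C_0\Gamma^2},\qquad n=\frac{C_0d\,\Gamma}{\beta^2}=\widetilde O(d\delta^{-2}),\qquad B=2+2\tau\log\frac1\beta .
$$
Here $C_0$ is a sufficiently large absolute constant.

**Algorithm 1: Request$(\lambda,\delta)$**

1. If more than $6n\beta$ points of $\Pi(\lambda)$ are unevaluated, evaluate the model at all of them.
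2. Let $E$ be the set of evaluated points of $\Pi(\lambda)$. Return
$$
\widehat F(\lambda)=\frac1{|E|}\sum_E\ell_\lambda,\qquad
v(\lambda)=\frac1n\sum_E\mathrm{clip}_B\big(\ell_\lambda-\lfloor\widehat F(\lambda)\rfloor\big)\,s_\lambda .
$$

**Algorithm 2: Descend$(\lambda,\Delta)$**

Repeat the following $\lceil4\Delta/(\alpha\varepsilon)\rceil$ times, and then return $\lambda$.

1. Obtain $v$ from Request$(\lambda,\varepsilon/4)$.
2. If $\|v\|\le3\varepsilon/4$, *halt* the whole procedure with output $\lambda$.
3. Replace $\lambda$ by a grid point nearest to $\lambda-\alpha v/\|v\|$.

**Algorithm 3: Flood$(\lambda_1,\delta)$**

1. Request $\lambda_1$ at accuracy $\delta$. A requested point $\lambda$ is *accepted* if $\widehat F(\lambda)\le\widehat F(\lambda_1)+3\delta$.
2. While an accepted point has a neighbor not yet requested in this call, request that neighbor.
3. Return a requested point with the smallest $\widehat F$.

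The *two-level method* is
$$
\lambda_1\leftarrow\text{Descend}(\lambda_0,6\delta),\qquad
\lambda_2\leftarrow\text{Flood}(\lambda_1,\delta),\qquad
\text{Descend}(\lambda_2,3\delta).
\tag{3.2}
$$

## 3.3 Theoretical Analysis

Assumption 3.1 is in force in this section. Where an algorithm is tuned by $K$, a known upper bound may be used in its place.

### 3.3.1 Sample-size Analysis

**Proposition 3.1 (Accuracy and Number of Fresh Evaluations).** *Fix $\delta$ and a deterministic collection $\mathfrak A$ of at most $|\mathcal G\cap S_1|$ nonempty subsets of $\mathcal G\cap S_1$. With probability at least $0.99$, the following hold simultaneously for all sequences of requests in $\mathcal G\cap S_1$, including adaptive ones.*

*(a) Every request satisfies $|\widehat F(\lambda)-F(\lambda)|\le\delta$ and $\|v(\lambda)-\nabla F(\lambda)\|\le\delta$.*

*(b) For all $\lambda,\lambda'\in\mathcal G\cap S_1$, we have $|\Pi(\lambda)|\le2n$ and*
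$$
|\Pi(\lambda')\setminus\Pi(\lambda)|\le2n\,\mathrm{TV}(q_\lambda,q_{\lambda'})+n\beta^2 .
$$

*(c) For each $A\in\mathfrak A$, all requests in $A$ together trigger at most $10\,nW_\beta(A)$ evaluations.*

The proof is in Section 4.1. Part (b) realizes the sample-size rule sought in [1]. Part (c) is independent of the number of requests, and the algorithm does not need to know the envelope $\nu$.

### 3.3.2 Convergence Analysis

**Theorem 3.1 (Cube-root Bound).** *Let $W\ge1$ be an upper bound on $W_{\beta_{\varepsilon/4}}(S)$. Each of the following holds with probability at least $0.9$.*

*(a) Descend$(\lambda_0,2\tau)$ outputs an $\varepsilon$-solution in $O(\tau^3\varepsilon^{-2})$ iterations, at cost $\widetilde O(d\varepsilon^{-2}\min\{W,\varepsilon^{-1}\})$.*

*(b) For any $\delta\in[\varepsilon,1]$, the method (3.2) outputs an $\varepsilon$-solution at cost*
$$
\widetilde O\big(d\,[\,\delta\varepsilon^{-3}+W_{\beta_\delta}(S)\,\delta^{-2}\,]\big).
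$$

*Consequently, given $W$, an $\varepsilon$-solution can be found at cost*
$$
\widetilde O\big(d\,\varepsilon^{-2}\min\{W^{1/3},\varepsilon^{-1}\}\big).
\tag{3.3}
$$

**Corollary 3.1 (Bounds from Normalization).** *With probability at least $0.9$, an $\varepsilon$-solution can be found at the following costs.*

*(a) Under Assumption 3.1 alone, $\widetilde O\big(d\,e^{K/(3+\tau)}\,\varepsilon^{-3+3/(3+\tau)}\big)$.*

*(b) If also $\mathbb P_{q_\lambda}(\bar\ell_\lambda>t)\le e^{-t^2/\tau^2}$ for $\lambda\in S$ and $t\ge0$,*
$$
\widetilde O\Big(d\,e^{K/3}\,\varepsilon^{-2}\exp\big(\tfrac\tau3\sqrt{\log(1/\beta_{\varepsilon/4})}\big)\Big).
$$

*(c) If $q_\lambda\le W\pi$ for all $\lambda\in S$, $\widetilde O(d\,W^{1/3}\varepsilon^{-2})$.*

Both results are proved in Section 4.3. The last factor in (b) is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

For Gaussians, a bound on $K$ controls the larger set $S_1$ as well as $S$. This allows a third and coarser level.

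**Theorem 3.2 (Diagonal Gaussian Family).** *Let $q_\lambda=\mathcal N(m,\mathrm{diag}(\sigma^2))$ with $\lambda=(m,\log\sigma)$, and suppose that $\sigma_i\le\tau$ on $S_1$. With probability at least $0.9$, an $\varepsilon$-solution can be found at cost*
$$
\widetilde O\Big((C\tau d)^{Cd}\min\big\{\varepsilon^{-3},\ e^K+e^{K/6}\varepsilon^{-2}\big\}\Big).
$$

The proof is in Section 4.4.

### 3.3.3 Optimality Analysis

**Theorem 3.3 (Lower Bounds).** *Fix $\kappa>0$ and an integer $D\ge16$, and consider the diagonal Gaussian family with $d=4(D+1)$. Let $\mathcal C$ be the class of instances such that:*

- *the hypotheses of Theorem 3.2 hold with $\tau=C_D\log(1/\varepsilon)$ and $R=1/\varepsilon$, for a suitable constant $C_D$;*
- *$\log p(\mathbf x,\cdot)$ is infinitely differentiable and has a $\tau$-Lipschitz gradient.*

*Let each evaluation return the exact value and all derivatives of $\log p(\mathbf x,\cdot)$. For all sufficiently small $\varepsilon$, a randomized adaptive algorithm that finds an $\varepsilon$-solution with probability at least $2/3$*

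*(a) on every instance of $\mathcal C$ with $W_0(S)\le\varepsilon^{-\kappa}$ needs at least $\varepsilon^{-\min\{2+\kappa/3,\,3\}+41/D}$ evaluations;*

*(b) on every instance of $\mathcal C$ with $K\le\kappa\log(1/\varepsilon)$ needs at least $\varepsilon^{-\Phi(\kappa)+41/D}$ evaluations.*

The proof is in Section 4.5. On $\mathcal C$, the prefactors in Theorems 3.1 and 3.2 are powers of $\log(1/\varepsilon)$, so the upper and lower exponents differ by at most $41/D$. The algorithm chooses its evaluation points freely. The theorem therefore covers control variates, importance sampling, quasi-Monte Carlo, multi-level methods and all their combinations.

# Chapter 4. Proofs

We first analyze the estimator and the two search routines, then derive the upper bounds, and finally construct the hard models.

## 4.1 Proof of Proposition 3.1

Put $k=n\beta^2/4=C_0d\Gamma/4$. We use two Poisson estimates.

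Suppose $\mathbb E_{q_\lambda}e^{|f|/a}\le2$. For $|t|\le1/a$, the logarithmic moment generating function of $\sum_{\Pi(\lambda)}f-n\mathbb Ef$ equals $n\mathbb E[e^{tf}-1-tf]$, which is at most $nt^2a^2$. Taking $t=\pm\beta/(2a)$ gives
$$
\mathbb P\Big(\Big|\frac1n\sum_{\Pi(\lambda)}f-\mathbb E_{q_\lambda}f\Big|>a\beta\Big)\le2e^{-k}.
\tag{4.1}
$$
A Poisson variable $X$ with mean $a$ has $\mathbb Ee^X\le e^{2a}$, so
$$
\mathbb P(X>2a+k)\le e^{-k}.
\tag{4.2}
$$

Take a $1/2$-net of the unit sphere with at most $5^d$ points, and write $s_u=\langle u,s_\lambda\rangle$. For every $\lambda\in\mathcal G\cap S_1$, every $u$ in the net and every integer $c$ with $|c-F(\lambda)|\le2$, apply (4.1) to:

- $f=1$, with $a=2$;
- $f=\bar\ell_\lambda$, $(|\bar\ell_\lambda|-B)_+$ and $(|s_u|-B)_+$, with $a=\tau$;
- $f=\mathrm{clip}_B(\ell_\lambda-c)s_u$, with $a=B\tau$.

For each $A\in\mathfrak A$, choose an admissible envelope $\nu_A$ with $\int\nu_A\le2W_\beta(A)$. Apply (4.2) to:

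- the regions defining $\Pi(\lambda')\setminus\Pi(\lambda)$;
- the regions under $n\nu_A$;
- the regions above $n\nu_A$ and under $nq_\lambda$, for $\lambda\in A$.

Since $\log|\mathcal G\cap S_1|\le d\log(3R/h)\le Cd\Gamma$, there are at most $e^{Cd\Gamma}$ events. For large $C_0$, all the bounds hold with probability at least $0.99$. We work on this event, which does not depend on the requests. Part (b) is immediate.

*Part (a).* At any request, at most $6n\beta$ points are missing from $E$, so $|E|\ge n(1-8\beta)\ge n/2$. For $X=\bar\ell_\lambda$ or $X=s_u$, the tail bound $\mathbb P(|X|>t)\le2e^{-t/\tau}$ gives $\mathbb E(|X|-B)_+\le2\tau\beta^2$. Hence
$$
\frac1n\sum_{\Pi(\lambda)\setminus E}|X|\le6\beta B+\frac1n\sum_{\Pi(\lambda)}(|X|-B)_+\le9\beta B .
\tag{4.3}
$$
It follows that $|\widehat F-F|\le2(\tau\beta+9\beta B)\le20\beta B$. Since $B\le C\Gamma\log C_0$, we have $26\beta B^2\le\delta$ for large $C_0$. This proves the first claim and shows that $c=\lfloor\widehat F\rfloor$ is one of the integers considered above.

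By Assumption 3.1, $\mathbb E[(\ell_\lambda-c)s_u]=\langle u,\nabla F\rangle$. By the Cauchy–Schwarz inequality, clipping changes this expectation by at most
$$
\big(\mathbb E(|\bar\ell_\lambda|-B+2)_+^2\big)^{1/2}\big(\mathbb Es_u^2\big)^{1/2}\le2\tau\beta\cdot\sqrt2\,\tau\le3\tau^2\beta .
$$
The sampling error is at most $B\tau\beta$. By (4.3), the missing points contribute at most $9\beta B^2$. Thus $|\langle u,v-\nabla F\rangle|\le13\beta B^2$ on the net, and $\|v-\nabla F\|\le26\beta B^2\le\delta$.

*Part (c).* For $\lambda\in A$, at most $2n\beta+k\le3n\beta$ points of $\Pi(\lambda)$ lie above $n\nu_A$. A request that evaluates anything evaluates more than $6n\beta$ new points, so at least half of them lie under $n\nu_A$. That region contains at most $4nW_\beta(A)+k\le5nW_\beta(A)$ points, because $W_\beta(A)\ge1-\beta$. No point is evaluated twice. ∎

## 4.2 Analysis of Descend and Flood

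We work on the event of Proposition 3.1 at each accuracy level in use.

Assumption 3.1 gives $\mathbb E\bar\ell_\lambda^2\le2\tau^2$, $\mathbb Es_u^2\le2\tau^2$ and $\mathbb E|s_u|\le\tau$ on $S_1$. In particular, $\|\nabla F\|\le2\tau^2$ there. Suppose that $F(\lambda)+2\tau^2\|\lambda'-\lambda\|\le F(\lambda_0)+1$. A first-exit argument then shows that the segment $[\lambda,\lambda']$ lies in $S_1$, and integration along it gives
$$
|F(\lambda')-F(\lambda)|\le2\tau^2\|\lambda'-\lambda\|,\qquad
\mathrm{TV}(q_\lambda,q_{\lambda'})\le\tfrac\tau2\|\lambda'-\lambda\| .
\tag{4.4}
$$

**Lemma 4.1 (Descent).** *Let $\lambda\in\mathcal G\cap S$. Then Descend$(\lambda,\Delta)$ either halts with an $\varepsilon$-solution or returns a point of value at most $F(\lambda)-\Delta$. Its cost is $\widetilde O(d\varepsilon^{-2}(1+\Delta/\varepsilon))$. All its iterates lie in $S$, and they are joined to $\lambda$ by chains of neighbors on which $F\le F(\lambda)+\varepsilon$.*

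*Proof.* If $\|v\|\le3\varepsilon/4$, then $\|\nabla F\|\le\varepsilon$. Otherwise $\langle\nabla F,v/\|v\|\rangle\ge\varepsilon/2$. Including rounding, the step has length at most $2\alpha$ and changes $F$ by at most
$$
-\frac{\alpha\varepsilon}2+\frac{\tau\alpha^2}2+2\tau^2h\sqrt d\le-\frac{\alpha\varepsilon}4 .
$$
This proves the first assertion and keeps the iterates in $S$.

By Proposition 3.1(b) and (4.4), the first set $\Pi(\lambda)$ has at most $2n$ points, and each step adds at most $2n\tau\alpha+n\beta^2\le3n\tau\alpha$ more. The total is $O(n\tau(1+\Delta/\varepsilon))$.

Finally, join consecutive iterates by neighbors inside their bounding box. These points are within $2\alpha$ of the earlier iterate, so by (4.4) their values exceed its value by at most $4\tau^2\alpha=\varepsilon$. ∎

**Lemma 4.2 (Flooding).** *Let $\delta\ge\varepsilon$ and $F(\lambda_1)+6\delta\le F(\lambda_0)+1$. Then Flood$(\lambda_1,\delta)$ terminates and returns a point $\lambda_2$, and the following hold.*

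*(a) Every requested point has $F<F(\lambda_1)+6\delta$.*

*(b) A neighbor of an accepted point is accepted if its value is at most $\max\{F(\lambda_1),F(\lambda_2)\}+\delta$.*

*(c) If $\lambda_2\in S$, then Descend$(\lambda_2,3\delta)$ halts with an $\varepsilon$-solution.*

*Proof.* We prove (a) by induction over the requests. An accepted point in $S_1$ has $F\le\widehat F(\lambda_1)+4\delta\le F(\lambda_1)+5\delta$. Its neighbors exceed this by at most $2\tau^2h<\delta$, so they also lie in $S_1$. Since $\mathcal G\cap S_1$ is finite, the routine terminates.

Both $F(\lambda_1)$ and $F(\lambda_2)$ are at most $\widehat F(\lambda_1)+\delta$. A point as in (b) therefore has $\widehat F\le\widehat F(\lambda_1)+3\delta$.

For (c), note that $\lambda_2$ is accepted. By (b) and the chains of Lemma 4.1, every iterate $\lambda$ of the descent was accepted during the flood. Using the estimates from the flood,
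$$
F(\lambda)\ge\widehat F(\lambda)-\delta\ge\widehat F(\lambda_2)-\delta\ge F(\lambda_2)-2\delta .
$$
A decrease of $3\delta$ is thus impossible, and the descent must halt. ∎

## 4.3 Proof of Theorem 3.1 and Corollary 3.1

Use Proposition 3.1 with $\mathfrak A=\{\mathcal G\cap S\}$.

For part (a) of the theorem, $F$ cannot decrease by $2\tau$, so the descent halts. Lemma 4.1 bounds its cost by $\widetilde O(d\varepsilon^{-3})$, and Proposition 3.1(c) bounds it by $\widetilde O(dW\varepsilon^{-2})$.

For part (b), suppose that the first descent does not halt. Then $F(\lambda_1)\le F(\lambda_0)-6\delta$. By Lemma 4.2(a), the flood stays in $S$, so it costs $\widetilde O(dW_{\beta_\delta}(S)\delta^{-2})$. By Lemma 4.2(c), the last descent halts. The two descents cost $\widetilde O(d\delta\varepsilon^{-3})$.

To obtain (3.3), use (b) with $\delta=\varepsilon W^{1/3}$ if this is at most $1$, and use (a) otherwise.

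We turn to the corollary. On $S$,
$$
\log(q_\lambda/\pi)=\mathrm{KL}(q_\lambda\|\pi)+\bar\ell_\lambda\le K+\bar\ell_\lambda .
$$
Parts (b) and (c) now follow from (3.1) and (3.3).

For part (a), (3.1) gives $W_\beta(S)\le e^K(2/\beta)^\tau$. Put $\gamma=(e^K\varepsilon^3)^{1/(3+\tau)}\ge\varepsilon$ and $\delta=2C_0\Gamma^2\gamma$. If $\delta\le1$, then
$$
W_{\beta_\delta}(S)\,\delta^{-2}\le e^K\gamma^{-\tau-2}=\gamma\varepsilon^{-3},
$$
and Theorem 3.1(b) gives the cost $\widetilde O(d\gamma\varepsilon^{-3})$. If $\delta>1$, Theorem 3.1(a) gives the same bound. ∎

## 4.4 Proof of Theorem 3.2

If $e^K\ge\varepsilon^{-3}$, use Theorem 3.1(a). Otherwise set $\delta=\varepsilon e^{K/6}\in[\varepsilon,1]$.

**Counting cubes.** The formula for the Gaussian entropy and Jensen's inequality give
$$
e^{-\mathrm{KL}(q_\lambda\|\pi)}\le C^d\Big(\prod_i\sigma_i\Big)\,\mathbb E_{q_\lambda}[\pi].
$$
For fixed $\sigma$, the last factor integrates to one over $m$. On $S_1$, the divergence is at most $K+1$. Also $\sigma_i\le\tau$, and the bound on the score in direction $m_i$ gives $\sigma_i^{-2}\le2\tau^2$. Integrating over $m$ and then over $\log\sigma$ yields
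$$
\mathrm{vol}(S_1)\le(C\tau)^{Cd}e^K .
$$

Partition the parameter space into cubes of side $1/(4\tau^2\sqrt d)$. By (4.4), each cube meeting $S_{1/2}$ lies in $S_1$. There are therefore at most $N=(C\tau d)^{Cd}e^K$ such cubes.

Let $(m^*,\log\sigma^*)$ be the center of one of them. Within the cube, $|m_i-m_i^*|\le\sigma_i^*$ and $|\log(\sigma_i/\sigma_i^*)|\le1/4$. Hence $q_\lambda$ is at most $C^d$ times the density of $\mathcal N(m^*,4\,\mathrm{diag}(\sigma^{*2}))$.

Apply Proposition 3.1 to the grid points of these cubes, at accuracies $1/12$, $\delta$ and $\varepsilon/4$. All requests of accuracy $\delta'$ in one cube then cost $\widetilde O(C^d\delta'^{-2})$ in total.

**The three-level method.**

1. Run Flood$(\lambda_0,1/12)$, and let $\mathcal A$ be its accepted set. Split $\mathcal A$ into nonempty *blocks* according to the cubes.
2. Set $\lambda'\leftarrow$ Descend$(\lambda_0,2\delta)$.
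3. Draw $\lceil\sqrt N\rceil$ blocks independently and uniformly. Request their points and $\lambda'$ at accuracy $\delta$. Let $\lambda''$ have the smallest estimate.
4. Run $\lambda_1\leftarrow$ Descend$(\lambda'',8\delta)$, then $\lambda_2\leftarrow$ Flood$(\lambda_1,\delta)$, and then Descend$(\lambda_2,3\delta)$.

**Correctness.** By Lemma 4.2(a), step 1 stays in $S_{1/2}$, so there are at most $N$ blocks. Let $b$ be the true minimum of $F$ over the sampled blocks. Unless a descent has already halted,
$$
F(\lambda'')\le\min\{F(\lambda_0),\,b+2\delta\},\qquad
F(\lambda_1)\le\min\{F(\lambda_0),\,b\}-6\delta .
$$
By Lemma 4.2, every request in the second flood has value below $\min\{F(\lambda_0),b\}$, and the last descent halts with an $\varepsilon$-solution.

**Cost.** By Lemma 4.2(b), a chain of neighbors that starts in $\mathcal A$ and stays in $S_{1/12}$ remains in $\mathcal A$. Since $\varepsilon\le1/12$, the points $\lambda'$, $\lambda''$, $\lambda_1$ and all requests of the second flood lie in $\mathcal A$. That flood therefore touches only blocks whose minimum is below $b$.

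Rank the blocks by their true minima. If there are more than $5\sqrt N$ blocks, step 3 misses the lowest $\lceil5\sqrt N\rceil$ of them with probability at most $e^{-5}$. Outside this event, the second flood touches at most $5\sqrt N$ blocks. The total cost is then
$$
\widetilde O\big(C^d[\,N+\sqrt N\,\delta^{-2}+\delta\varepsilon^{-3}\,]\big),
$$
which is the claimed bound. The failure probability is at most $0.03+e^{-5}<0.1$. ∎

## 4.5 Proof of Theorem 3.3

The hard model contains a chain of wide chambers joined by narrow passages. To leave a chamber, an algorithm must either measure its faint slope or search its wall for the exit.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $D$ and $\kappa$ fixed. Put $w=\log(1/\varepsilon)$. We use a depth $H\in[\varepsilon^{-\theta},w/\varepsilon]$, for some fixed $\theta>0$, and the lengths
$$
\rho=wH^{2/D},\qquad\Lambda=wH^{5/D},\qquad\zeta=\varepsilon^{4/(D+7)} .
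$$
The number of stages is an integer $M\ge1$ satisfying
$$
M\Lambda\le\min\{H,1/\varepsilon\}/w .
\tag{4.5}
$$
We choose $H$ and $M$ in Step 6.

### Step 1: The hidden channel

Write $\xi=(t,y)\in\mathbb R\times\mathbb R^D$ and $T=4M\Lambda$. Let $c_1=0$. Draw $c_2,\dots,c_{M+1}$ uniformly from $[0,\Lambda]^D$ and $a_1,\dots,a_M$ uniformly from $[0,\rho]^D$, all independently. Stage $j$ consists of the intervals
$$
I_j=[(4j-4)\Lambda,(4j-2)\Lambda),\qquad I_j'=[(4j-2)\Lambda,4j\Lambda).
$$

Let $\gamma(t)$ move linearly from $c_j$ to $c_j+a_j$ on $I_j$, and from $c_j+a_j$ to $c_{j+1}$ on $I_j'$. Extend it by constants outside $[0,T]$. Each coordinate of $\gamma$ is $1$-Lipschitz.

Let $\Omega$ be the union, over $j$, of the *chambers* and *passages*
$$
I_j\times\big(c_j+[-5w,\rho+5w]^D\big),\qquad
\{(t,y):t\in I_j',\ \|y-\gamma(t)\|_\infty\le5w\}.
$$
For $0\le t<T$, the cross-section of $\Omega$ is a box containing $\gamma(t)+[-5w,5w]^D$. Define
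$$
u(t,y)=\big(-H-(D+1)t+\|y-\gamma(t)\|_1\big)\,\mathbf 1_\Omega(t,y).
$$
On $\Omega$ we have $u=-H+O(M\Lambda)$. By (4.5), the error term is both $o(H)$ and $o(1/\varepsilon)$.

The box $Q=[-\Lambda,T+\Lambda]\times[-\Lambda,3\Lambda]^D$ contains every possible $\Omega$ with margin at least $\Lambda/2$. Let $\Omega^+$ be the $2w$-neighborhood of $\Omega$ in the sup norm. Its cross-sections have diameter $O(\rho)$, so
$$
\mathrm{vol}(\Omega^+)=O(M\Lambda w^DH^2),\qquad\mathrm{vol}(Q)=O(M\Lambda w^DH^5).
\tag{4.6}
$$

### Step 2: The model

Fix a smooth probability density $\phi$ with compact support in $(-1,1)^{D+1}$, and let $\phi_\zeta(\xi)=\zeta^{-D-1}\phi(\xi/\zeta)$. With $\mathcal W$ an independent Gaussian white noise on $Q$, set
$$
Y(d\xi)=4\varepsilon(\phi*u)(\xi)\,d\xi+\varepsilon^2\,\mathcal W(d\xi),\qquad
V=\phi_\zeta*Y=4\varepsilon\,\phi_\zeta*\phi*u+G .
$$
Let $\Psi=\phi*(\mathrm{dist}(\cdot,Q)-\sqrt{D+1})_+$. This function is nonnegative and $1$-Lipschitz, has bounded Hessian, vanishes on $Q$, and grows linearly away from $Q$.

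For $\mathbf z=(z',z'')\in\mathbb R^{D+1}\times\mathbb R^{D+1}$, define
$$
-\log p(\mathbf x,\mathbf z)=\tfrac12\|z'-z''\|^2+\Psi(\xi)+V(\xi),\qquad\xi=\tfrac12(z'+z'').
$$
Under $q_\lambda$, the vector $\xi$ has independent Gaussian coordinates and mean $\mu=(m'+m'')/2$. Up to an additive constant depending only on $D$,
$$
F(\lambda)=J(\lambda)+\mathbb E\Psi(\xi)+4\varepsilon\,\mathbb Eu(\xi+\eta)+g(\lambda).
\tag{4.7}
$$
Here $g(\lambda)=\mathbb EG(\xi)$, the independent shift $\eta$ comes from the two convolutions and satisfies $\|\eta\|_\infty\le2$, and
$$
J(\lambda)=\tfrac12\|m'-m''\|^2+\sum_i\Big(\frac{\sigma_i^2-1}2-\log\sigma_i\Big)\ge0 .
$$
We initialize at $m'=m''=(\Lambda,0)$ with all scales equal to one.

**The noise hardly affects $F$.** We use the following standard fact. Consider a smooth centered Gaussian field on $\varepsilon^{-O(1)}$ unit cubes of fixed dimension, whose derivatives of each fixed order have variance $O(1)$. Then its $C^2$ norm is at most $w$ with probability $1-o(1)$. Indeed, Sobolev embedding bounds the second moment of this norm on each cube by $O(1)$, and Gaussian concentration and a union bound finish the argument.

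Since $\varepsilon^4\zeta^{-D-1}=\zeta^6$, the fact applies to $\zeta^{-3}G(\zeta\,\cdot)$. By Young's inequality, it also applies to $\varepsilon^{-2}g$ as a function of $(\mu,\sigma)$, for scales in $[1/10,3]$ and $\mathrm{dist}(\mu,Q)\le w$. For more distant $\mu$, we use that Gaussian tails at distance of order $w$ are smaller than every power of $\varepsilon$. Thus, with probability $1-o(1)$,
$$
\|G\|_{C^2}=o(1),\qquad |g|\le\varepsilon\ \text{ and }\ \|\nabla_\mu g\|\le\varepsilon\ \text{ for all scales in }[1/10,3].
\tag{4.8}
$$
Steps 3 and 4 assume (4.8).

### Step 3: Regularity, covering mass and divergence

The initial mean is at distance at least $5w$ from the complement of $\Omega$. Hence, at $\lambda_0$,
$$
J=0,\qquad \mathbb E\Psi=o(\varepsilon),\qquad \mathbb Eu=-H+O(M\Lambda).
$$
Everywhere, $u\ge-H-O(M\Lambda)$. By (4.7), $F(\lambda_0)-\inf F=o(1)$, and $J+\mathbb E\Psi\le1+o(1)$ on $S_1$.

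Consequently, on $S_1$ the scales lie in $[1/10,3]$, $\|m'-m''\|\le2$, and $\mathrm{dist}(\mu,Q)=O(1)$. By (4.5), we may take $R=1/\varepsilon$.

Next, $\|V\|_{C^2}=O(1+\varepsilon H)=O(w)$, so the model has an $O(w)$-Lipschitz gradient. For $\lambda\in S_1$, express $\ell_\lambda$ in standardized Gaussian variables. Up to a constant, it is the sum of a quadratic with bounded coefficients, an $O(1)$-Lipschitz function, and a function bounded by $O(w)$. The score is a quadratic with bounded coefficients. This gives the exponential moments in Assumption 3.1 with $\tau=O(w)$.

Differentiating the Gaussian density twice, after subtracting the constant $\Psi(\mu)$ from $\Psi+V$, gives $\|\nabla^2F\|=O(w)$ on $S_1$. The instance therefore belongs to $\mathcal C$.

For $\lambda\in S$, (4.7) and (4.8) give $\mathbb Eu(\xi+\eta)\le-(1-o(1))H$. Hence
$$
\mathbb P(\xi+\eta\in\Omega)=1-o(1)\quad\text{uniformly on }S,
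\tag{4.9}
$$
and $\mu$ is within $w$ of $\Omega$. Thus $S$ is covered by $O(\mathrm{vol}\,\Omega^+)$ unit cubes, each of covering mass $O(1)$, and
$$
W_0(S)=O(M\Lambda w^DH^2).
\tag{4.10}
$$

Finally, $F(\lambda_0)=-4\varepsilon H+O(1)$, and the normalizing constant of the model is $O(\mathrm{vol}\,Q+e^{4\varepsilon H}\mathrm{vol}\,\Omega^+)$. By (4.6),
$$
e^K=O\big(M\Lambda w^D\,[\,H^2+e^{-4\varepsilon H}H^5\,]\big).
\tag{4.11}
$$

### Step 4: Every solution reveals the end of the channel

Let $\lambda\in S$ and $\mu=(t_0,y_0)$, and let $\mathcal B$ be the cube of half-side $w$ centered at $\mu$. We find a descent direction $\mathbf e$ in each of two cases.

*Case 1: $|y_{0,i}-\gamma_i(t_0)|\ge2w$ for some $i$.* Then $y_i-\gamma_i(t)$ does not change sign on $\mathcal B$. Let $\mathbf e$ be the signed coordinate vector that moves $y_i$ toward $\gamma_i$. Within $\mathcal B$, motion along $\mathbf e$ cannot leave $\Omega$, because each cross-section is a box containing $\gamma(t)$. Inside $\Omega$, this motion decreases $u$ at unit rate.

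*Case 2: $\|y_0-\gamma(t_0)\|_\infty<2w$ and $t_0<T-w$.* Then $\|y-\gamma(t)\|_\infty<4w$ on $\mathcal B$, so $\mathcal B\cap\Omega=\mathcal B\cap\{t\ge0\}$. Let $\mathbf e$ be the direction of increasing $t$. Within $\mathcal B$, this motion cannot leave $\Omega$. Inside $\Omega$, the derivative of $u$ is at most $-(D+1)+D=-1$.

In both cases, $u$ jumps downward on entering $\Omega$. Therefore $\partial_{\mathbf e}u\le-\mathbf 1_\Omega$ in the interior of $\mathcal B$, in the sense of measures.

Condition on $\eta$, let $\varphi$ be the Gaussian density of $\xi+\eta$, and integrate by parts on $\mathcal B$. The boundary terms and the integral outside $\mathcal B$ are $o(1)$, because $|u|\le2H=\varepsilon^{-O(1)}$. Thus the derivative of $\int u\varphi$ as the mean moves along $\mathbf e$ is
$$
-\int u\,\partial_{\mathbf e}\varphi\ \le\ -\int_\Omega\varphi+o(1).
$$
After averaging over $\eta$, (4.9) bounds this by $-1+o(1)$.

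Now move both $m'$ and $m''$ along $\mathbf e$. In (4.7), $J$ does not change, $\mathbb E\Psi$ has derivative $o(\varepsilon)$, and $g$ has derivative at most $\varepsilon$. Hence
$$
\|\nabla F(\lambda)\|\ge(3-o(1))\,\varepsilon/\sqrt2>\varepsilon .
$$

An $\varepsilon$-solution falls under neither case. It therefore has $t_0\ge T-w$ and
$$
\|y_0-c_{M+1}\|_\infty\le3w .
\tag{4.12}
$$

### Step 5: The information bound

Suppose that an algorithm makes at most $n$ evaluations and succeeds with probability at least $2/3$ on each instance satisfying (4.8). Let $P$ be the joint law of the hidden variables $(c_j,a_j)$ and the algorithm's transcript. Under $P$, the output satisfies (4.12) with probability at least $0.6$.

Partition $Q$ by a grid of cells of side $\zeta$. When the algorithm evaluates the model at a point with reduced coordinate $\xi$, we reveal all of $Y$ on the at most $3^{D+1}$ cells that meet $\xi+(-\zeta,\zeta)^{D+1}$. This determines the value and all derivatives of the model at that point.

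**A neglected stage.** Charge an evaluation to stage $j$ if its $t$-coordinate is within distance $3$ of $I_j\cup I_j'$. Each evaluation is charged at most twice. Hence some fixed stage $j$ receives at most $2n/M$ charges in expectation.

Abort the algorithm just before this stage would receive more than $20n/M$ charges. By Markov's inequality, the truncated algorithm still achieves (4.12) with probability at least $0.5$. From now on, $P$ refers to the truncated algorithm.

**A reference model.** Let $\mathcal H=(c_1,a_1,\dots,a_{j-1},c_j)$. Define $u_j$ to equal $u$ before stage $j$, to equal $-H-(D+1)t$ in chamber $j$, and to vanish elsewhere. It depends only on $\mathcal H$.

Let $P_j$ be the joint law with the same prior, but with $u_j$ in place of $u$ in $Y$. Under $P_j$, the transcript is independent of the remaining hidden variables given $\mathcal H$. So (4.12) has $P_j$-probability at most $(6w/\Lambda)^D=o(1)$. Pinsker's inequality gives
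$$
\mathrm{KL}(P_j\|P)\ge0.3 .
\tag{4.13}
$$

**Information per evaluation.** We bound $\omega(\xi)=\mathbb E[(u-u_j)^2(\xi)\mid\mathcal H]$ according to the value of $t$.

- Before stage $j$, and for $t\ge T$, we have $\omega=0$.
- On $I_j$, the two functions have the same support and differ there by $\|y-\gamma(t)\|_1$. Thus $\omega=O(\Lambda^2)$.
- On $I_j'$, $\gamma(t)$ is a convex combination of the independent vectors $c_j+a_j$ and $c_{j+1}$. One of the weights is at least $1/2$, so $\gamma(t)$ has density at most $(2/\rho)^D$. Thus $\omega=O(H^2(w/\rho)^D)=O(1)$.
- In a later stage, the cross-section has side $O(\rho)$. By the same argument, its center has density at most $(2/\Lambda)^D$. Thus $\omega=O(H^2(\rho/\Lambda)^D)=O(1/H)$.

By the Cameron–Martin formula, revealing a new cell contributes the conditional divergence
$$
\frac{(4\varepsilon)^2}{2\varepsilon^4}\int_{\rm cell}\big(\phi*(u-u_j)\big)^2 .
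$$
The conditional independence under $P_j$ allows us to average this over the remaining hidden variables. By Jensen's inequality and $\zeta^{D+1}=\varepsilon^4\zeta^{-6}$, the average is at most $8\varepsilon^2\zeta^{-6}$ times the supremum of $\omega$ within sup-norm distance $1$ of the cell.

There are at most $20n/M$ evaluations charged to stage $j$, and at most $n$ others. Since $M\le H$, the chain rule gives
$$
\mathrm{KL}(P_j\|P)=O\Big(\varepsilon^2\zeta^{-6}\Big[\frac{n\Lambda^2}M+\frac nH\Big]\Big)
=O\Big(\frac{n\,\varepsilon^2\Lambda^2}{M\zeta^6}\Big).
$$
Combine this with (4.13), $\zeta^6\ge\varepsilon^{24/D}$ and $\Lambda^2\le w^3\varepsilon^{-10/D}$. For some $c_D>0$,
$$
n\ \ge\ c_D\,w^{-3}\,M\,\varepsilon^{-2+34/D}.
\tag{4.14}
$$

### Step 6: Choice of parameters

First take $H=\varepsilon^{-\theta}$ with $0<\theta\le1$, and $M=\lfloor H^{1-6/D}\rfloor$. Then $M\Lambda\le wH^{1-1/D}$, so (4.5) holds. For small $\varepsilon$, (4.10), (4.11) and (4.14) give
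$$
W_0(S)\le H^3,\qquad e^K\le H^6,\qquad n\ge\varepsilon^{-2-\theta+41/D}.
$$
The choice $\theta=\min\{\kappa/3,1\}$ proves (a). The choice $\theta=\kappa/6$ proves (b) for $\kappa\le12/5$.

For $\kappa>12/5$, put $\kappa'=\min\{\kappa,3\}$, and take
$$
H=w/\varepsilon,\qquad M=\lfloor\varepsilon^{2-\kappa'+6/D}\rfloor .
$$
Since $D\ge16$, we have $M\to\infty$. Also $M\Lambda\le w^2\varepsilon^{2-\kappa'+1/D}$, so (4.5) holds. Now $e^{-4\varepsilon H}=\varepsilon^4$, so the first term dominates in (4.11), and $e^K\le\varepsilon^{-\kappa'}$ for small $\varepsilon$. Finally, (4.14) gives $n\ge\varepsilon^{-\kappa'+41/D}$. This completes the proof of (b). ∎

# Chapter 5. Conclusion and Future Work

We have determined how much recycling can save in non-convex MCVI. A run costs about the cube root of the covering mass, measured in single gradient estimates, until this reaches the generic rate $\varepsilon^{-3}$. For diagonal Gaussians in fixed dimension, (1.1) gives the dependence on the initial divergence. In particular, the generic rate becomes necessary only when that divergence reaches about $3\log(1/\varepsilon)$.

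The results have three limits.

1. **Arithmetic cost.** We count model evaluations. Descend uses polynomially many operations on the variational family, but Flood may use exponentially many in $d$. We do not know whether the cube root is attainable in polynomial time.
2. **Sharpness.** The lower bounds match the exponents up to $O(1/d)$. They do not establish the optimal dependence on $d$ or $\tau$.
3. **Large divergence.** The gain disappears when the initial divergence is large. Theorem 3.3 shows that this is unavoidable in the worst case, so further gains require more structure in the model.
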